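# On the critical margin for PAC learning of polyhedra in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide the margin of a polyhedron in a Hilbert space must be for a bounded number of examples per halfspace to suffice for learning it. For data in the unit ball, the answer is that it must exceed $\gamma_*=1/(3\sqrt3)$. For fixed $\gamma<\gamma_*$, the sample complexity of polyhedra with $t$ halfspaces and margin $\gamma$ has order $t\log t$. For $\gamma_*<\gamma\le1/2$ and large $t$, it has order $t/(\gamma-\gamma_*)$. We also find the critical margin for every prescribed offset of the halfspaces. In particular, it is $1/7$ for polyhedral cones, and unions of $t$ equal balls have the same transition at the ratio $\sqrt3$ between outer and inner radii.

## 1 Introduction

Chubanov [7] reduces binary classification to polyhedral separation in a Hilbert space. The data are mapped to a sphere, the negative class is covered by $t$ balls, and each ball is cut off by a halfspace with margin $\gamma$. His proper algorithm builds a separating polyhedron from $O(t\gamma^{-2})$ training points. The dimension estimate that he gives for this class, however, is $O(\gamma^{-2}t\log t)$.

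For which margins is the factor $\log t$ really there? One might expect that replacing one constant margin by another changes only a constant factor. We show that it changes the order of growth in $t$, and we find exactly where.

**Our results and related work.** Let $D(t,\gamma)$ be the largest number of points of the unit ball that $t$-polyhedra can shatter with margin $\gamma$. This number determines the sample complexity up to absolute constants. Put
$$\gamma_*=\frac1{3\sqrt3}=0.19245\ldots$$
The earlier bounds compare with ours as follows.

- Earlier work:
  - $D(t,\gamma)=O(\gamma^{-2}t\log t)$, by Attias and Kontorovich [3]. The sample bound of Gottlieb et al. [12] rests on this estimate.
  - Without a margin, $t$-polyhedra in $\mathbb R^d$, $d\ge4$, have VC dimension $\Theta(dt\log t)$ [5, 8]. The lower bound in [3] comes from [8] and concerns affine functions of unbounded norm, so it does not apply at a prescribed margin.
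- This paper:
  - For $\gamma_*<\gamma\le1/2$, we have $D(t,\gamma)=O(t/(\gamma-\gamma_*))$. This is tight up to an absolute constant once $\log_2t\ge(\gamma-\gamma_*)^{-2}$.
  - For $\gamma=\gamma_*$, we have $D(t,\gamma)=\Omega(t\log t/\log\log t)$.
  - For every fixed $\gamma<\gamma_*$, we have $D(t,\gamma)=\Theta(t\log t)$.
  - If all halfspaces have a given offset $\theta$, the transition from $\Theta(t\log t)$ to $O(t)$ occurs on the curve $\theta-\gamma=\phi(\theta+\gamma)$, where $\phi$ is the convex envelope of $\alpha^3$ on $[-1,1]$.

Thus $D(t,\gamma)=O(t)$ if and only if $\gamma>\gamma_*$. We know of no earlier result exhibiting such a transition. The recent work of Patel and Vempala [13] on polyhedra with a margin concerns the running time in finite dimension.

Our upper bounds turn a shattered set into a reversible Markov chain. The spectral estimate for that chain is of the kind used by Ball [4] to prove that Hilbert spaces have Markov type 2. Our lower bounds use unions of nearly disjoint sets of logarithmic size, an idea going back to Eisenstat and Angluin [11] and Eisenstat [10]. The difficulty is to realize these sets by halfspaces with the largest margin that the upper bounds permit.

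## 2 Preliminaries

Throughout, $\mathcal H$ is an infinite-dimensional real Hilbert space, and instances lie in its closed unit ball. The upper bounds therefore also hold in every finite dimension. We write $[n]=\{1,\dots,n\}$.

**Margins and polyhedra.** A $t$-polyhedron is an intersection of at most $t$ halfspaces $\{z:\langle w_k,z\rangle\le\theta_k\}$ with $\|w_k\|=1$. We call $\theta_k$ the offset. The polyhedron *$\gamma$-separates* a labeled set, where $0<\gamma\le1$, if

- every positive $x$ satisfies $\langle w_k,x\rangle\le\theta_k-\gamma$ for all $k$, and
- every negative $x$ satisfies $\langle w_k,x\rangle\ge\theta_k+\gamma$ for some $k$.

A set is *$\gamma$-shattered* if each of its labelings is $\gamma$-separated by a $t$-polyhedron. The largest size of such a set is $D(t,\gamma)$. Sometimes one also requires that no instance be closer than $\gamma$ to any of the hyperplanes. Our constructions have this property, so the results hold under either convention.

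Orthonormal points show that $D(t,\gamma)\ge t$ for $\gamma\le1/2$. Larger margins are degenerate. Indeed, among $n\ge2$ points of the unit ball, some point is within distance $n/(n-1)$ of the mean of the others. Hence $D(t,\gamma)\le2\gamma/(2\gamma-1)$ for $\gamma>1/2$.

**Prescribed offsets.** For $-1<\beta<\alpha<1$, define $D(t;\alpha,\beta)$ in the same way, but require $\theta_k+\gamma=\alpha$ and $\theta_k-\gamma=\beta$ for all $k$. This quantity is nonincreasing in $\alpha$ and nondecreasing in $\beta$. Also, $D(t,\gamma)\ge D(t;\alpha,\beta)$ whenever $\alpha-\beta\ge2\gamma$. Put
$$\phi(\alpha)=\begin{cases}\alpha^3,&\alpha\ge1/2,\\ (3\alpha-1)/4,&\alpha\le1/2.\end{cases}$$

**The general upper bound.** Consider the maxima of $t\ge2$ functions $\langle w,\cdot\rangle-\theta$ with $\|w\|,|\theta|\le2$ on a Euclidean unit ball. By [3, Theorem 3], their fat-shattering dimension at scale $\gamma\le1$ is $O(\gamma^{-2}t\log t)$, independently of the dimension of the ball. Since offsets can be clipped to $[-2,2]$,
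$$D(t,\gamma)=O(\gamma^{-2}t\log t).\tag{1}$$

**Learning framework.** The learner receives independent labeled examples from a distribution concentrated on a set that is $\gamma$-separated by a $t$-polyhedron. With probability at least $1-\delta$, it must return a classifier, of any form, with error at most $\varepsilon$. This is the problem of learning a partial concept class [2] of VC dimension $D=D(t,\gamma)$. For $D\ge2$, $\varepsilon\le1/8$ and $\delta\le1/100$, the optimal sample size for such a class is
$$\Theta\big(\varepsilon^{-1}(D+\log\delta^{-1})\big).\tag{2}$$
The upper bound is proved in [1]. The lower bound is that of [9], applied to a shattered set.

## 3 Separation above the critical margin

We label a shattered set at random and group its negatives according to the halfspace that cuts them off. We will also need to trim these groups, so we use the following definition.

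**Definition 1.** Let $(x_i)_{i\in I}$ be finitely many points, and let $R\subseteq I$ contain each index independently with probability $p$. A *cell family* is a random family of disjoint nonempty subsets $C\subseteq R$, called cells, each equipped with a unit vector $w_C$. It may depend on $R$ and on further randomness.

A shattered set has a *natural* cell family. Take $R$ as the set of negatives, choose a separating polyhedron, and assign each negative to one halfspace that cuts it off with the required margin. This gives at most $t$ cells, which cover $R$. The vectors $w_C$ are the corresponding normals.

For any cell family, let $\Pi_{ij}=1/|C|$ if $i$ and $j$ lie in the same cell $C$, and let $\Pi_{ij}=0$ otherwise. Then $\Pi$ is a random orthogonal projection. Define
$$K=\mathbb E\,\Pi,\qquad \mu_i=\sum_jK_{ij}=\Pr(i\text{ lies in a cell}),\qquad M=\sum_i\mu_i,\qquad P_{ij}=K_{ij}/\mu_i .$$
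Indices with $\mu_i=0$ have zero rows and columns in $K$ and are omitted from $P$. The matrix $P$ is stochastic, and it does not depend on the outcome $R$. If $M>0$, then
$$\operatorname{avg}f=\frac1M\,\mathbb E\sum_C\sum_{i\in C}\sum_jP_{ij}\,f(R,C,i,j)$$
is the expectation of $f$ under a probability measure. Informally, we go from a cell $C$ to one of its points $i$, then to an independently drawn cell containing $i$, and then to a point $j$ of that cell.

The next lemma says that $w_C$ cannot separate $x_i$ from $x_j$ by much. Yet, if the cells are large and $p$ is small, $x_j$ is usually positive.

**Lemma 1.** *Suppose that $M>0$.*

*(a) If $\|x_i\|\le r$ for all $i$, then for every $\lambda\ge3/4$,*
$$\operatorname{avg}\,\langle w_C,\lambda x_i-x_j\rangle\le2r(\lambda/3)^{3/2}.$$

*(b) If every cell has at least $b$ elements, then*
$$\operatorname{avg}\mathbf 1[j\in R]\le2p+\frac{|I|}{M}e^{-2p^2b}.$$

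**Proof.** (a) Equip families $y=(y_i)$ of vectors with the inner product $\langle y,y'\rangle_\mu=\sum_i\mu_i\langle y_i,y_i'\rangle$. Since $K$ is symmetric, $P$ is self-adjoint. Writing $\bar y_C$ for the mean of $y$ over $C$, we have
$$\langle y,Py\rangle_\mu=\mathbb E\sum_C|C|\,\|\bar y_C\|^2\ge0 .$$
As $P$ is stochastic, its spectrum lies in $[0,1]$.

Take $y=(\lambda-P)x$. By the Cauchy–Schwarz inequality,
$$M\operatorname{avg}\,\langle w_C,\lambda x_i-x_j\rangle=\mathbb E\sum_C|C|\langle w_C,\bar y_C\rangle\le\sqrt M\,\langle x,P(\lambda-P)^2x\rangle_\mu^{1/2}.$$
For $0\le\sigma\le1$ and $\lambda\ge3/4$,
$$\frac{4\lambda^3}{27}-\sigma(\lambda-\sigma)^2=\Big(\sigma-\frac\lambda3\Big)^2\Big(\frac{4\lambda}3-\sigma\Big)\ge0 .$$
The claim follows because $\langle x,x\rangle_\mu\le r^2M$.

(b) We have $P_{ij}\le1/b$, and so $\sum_jP_{ij}^2\le1/b$. The variable $Y_i=\sum_jP_{ij}\mathbf 1[j\in R]$ lies in $[0,1]$ and has mean $p$. Hoeffding's inequality gives $\Pr(Y_i>2p)\le e^{-2p^2b}$. Therefore
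$$\mathbb E\big(Y_i\,\mathbf 1[i\text{ lies in a cell}]\big)\le2p\mu_i+e^{-2p^2b}.$$
Sum over $i$ and divide by $M$. ∎

For $\lambda=r=1$, the bound in (a) is $2\gamma_*$. This is the source of the critical margin.

**Lemma 2.** *Let $3/4\le\lambda\le3$, $0<\xi\le1$, $p=\xi/21$, and $\|x_i\|\le r\le1$ for all $i$. Suppose that a cell family always satisfies*
$$\langle w_C,\lambda x_i-x_j\rangle\ge2r(\lambda/3)^{3/2}+\xi\qquad(i\in C,\ j\in I\setminus R).\tag{3}$$

*(a) The expected number $M_b$ of indices in cells of size at least $b$ is at most $|I|\,p^{-1}e^{-2p^2b}$.*

*(b) If there are always at most $t$ cells and they cover $R$, then $|I|\le c(\xi)\,t$, where $c(\xi)$ depends only on $\xi$.*

*For $\lambda=1$, it suffices that the points lie in some ball of radius $r$.*

**Proof.** (a) Discard the cells of size less than $b$. We may assume that $M_b>0$. The right side of (3) is at most $3$. The left side is at least $-4$, even for $j\in R$. Hence Lemma 1(a) forces
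$$\operatorname{avg}\mathbf 1[j\in R]\ge\xi/7=3p .$$
Lemma 1(b) now gives $p\le|I|e^{-2p^2b}/M_b$.

(b) Choose $b$, depending only on $\xi$, so that $p^{-1}e^{-2p^2b}\le p/2$. Then
$$p|I|=\mathbb E|R|\le tb+M_b\le tb+p|I|/2,$$
and so $|I|\le2tb/p$.

The last assertion holds because (3) is invariant under translations when $\lambda=1$. ∎

Lemma 2 already gives $D(t,\gamma)=O(t)$ for fixed $\gamma>\gamma_*$. To obtain the right dependence on $\gamma$, we apply it again inside each cell. A cell lies in a ball of radius less than $1$, and relative to that radius the margin exceeds $\gamma_*$ by an absolute constant.

**Theorem 1.**

*(a) For fixed $-1<\beta<\alpha<1$ with $\beta<\phi(\alpha)$, we have $D(t;\alpha,\beta)=O(t)$.*

*(b) There is an absolute constant $c$ such that $D(t,\gamma)\le ct/(\gamma-\gamma_*)$ for all $t\ge1$ and $\gamma_*<\gamma\le1$.*

**Proof.** (a) Put $\lambda=3\max\{\alpha,1/2\}^2$. In the natural cell family of a shattered set, for $i\in C$ and $j\notin R$,
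$$\langle w_C,\lambda x_i-x_j\rangle\ge\lambda\alpha-\beta=2(\lambda/3)^{3/2}+\phi(\alpha)-\beta .$$
Apply Lemma 2(b) with $r=1$ and $\xi=\min\{1,\phi(\alpha)-\beta\}$.

(b) Define the absolute constants
$$r_0=\sqrt{1-\gamma_*^2},\qquad \xi_0=2\gamma_*(1-r_0),\qquad p=\xi_0/21<1/16 .$$
Every cell family used below satisfies
$$\langle w_C,x_i-x_j\rangle\ge2\gamma>2r_0\gamma_*+\xi_0\qquad(i\in C,\ j\notin R).\tag{4}$$
By Lemma 2(b), a $\gamma$-shattered set contained in a ball of radius $r_0$ has at most $c_1t$ points, where $c_1$ is absolute.

Let $x_1,\dots,x_n$ be $\gamma$-shattered, and put $s=\lfloor pn/(4t)\rfloor$. We may assume that $n>2c_1t$ and $s\ge1$. It suffices to prove that $\gamma-\gamma_*=O(1/s)$.

*Step 1: cells of small radius.* For a unit vector $w$, the cap $\{z:\|z\|\le1,\ \langle w,z\rangle\ge\gamma_*\}$ lies in the ball of radius $r_0$ about $\gamma_*w$.

Suppose that $|R|<n/2$. If a halfspace of the separating polyhedron had a negative offset, all positives would lie in such a cap. This is impossible, because they form a shattered set of more than $c_1t$ points. Thus all offsets are nonnegative, and each natural cell lies in a ball of radius $r_0$.

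We use the natural cells when $|R|<n/2$, and no cells otherwise. Since $n\ge4/p>16$, the expected number of indices in cells is at least
$$pn-\frac2n\mathbb E|R|^2\ge pn-2p-2p^2n\ge\frac34pn .$$

*Step 2: trimming.* Choose $I\subseteq[n]$ maximizing
$$\Phi(I)=\mathbb E\sum_C\max\{|C\cap I|-s,0\}-p|I|/4 .$$
Since $\Phi([n])\ge3pn/4-ts-pn/4>0$, the set $I$ is nonempty.

From now on, the cells are those sets $C\cap I$ that have more than $s$ elements. The symbols $K,\mu,M,P$ refer to this cell family on $I$. For $i\in I$, maximality gives $0\le\Phi(I)-\Phi(I\setminus\{i\})=\mu_i-p/4$. Therefore
$$\mu_i\ge p/4\quad(i\in I),\qquad |I|\le4M/p.\tag{5}$$

*Step 3: independent cells have small intersections.* Take an independent copy of the experiment, with random set $R'$ and cells $C'$. Then
$$\sum_{i,j}K_{ij}^2=\mathbb E\sum_{C,C'}\frac{|C\cap C'|^2}{|C|\,|C'|}\le\frac1{s^2}\,\mathbb E\sum_C\sum_{C'}|C\cap C'|^2 .$$
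Condition on the first experiment and fix a cell $C$. The nonempty sets $C\cap C'$, with the vectors $w_{C'}$, form a cell family on the index set $C$, with random set $R'\cap C$. By Step 1 and (4), Lemma 2(a) applies to it with $\lambda=1$, $r=r_0$ and $\xi=\xi_0$. Summing its conclusion over $b\ge1$, we see that the conditional expectation of $\sum_{C'}|C\cap C'|^2$ is at most
$$|C|\,p^{-1}\sum_{b\ge1}e^{-2p^2b}=c_2|C|,$$
where $c_2$ is absolute. Consequently,
$$\sum_{i,j}K_{ij}^2\le c_2M/s^2.\tag{6}$$

*Step 4: the margin.* Put
$$A=\langle w_C,x_i-x_j\rangle-2\gamma,\qquad \zeta_j=1-\frac{\mathbf 1[j\notin R]}{1-p}.$$
The variables $\zeta_j$ are independent, with mean $0$ and variance at most $1$. By (4), $(1-\zeta_j)A\ge0$. Lemma 1(a) therefore gives
$$2\gamma_*-2\gamma\ge\operatorname{avg}A\ge\operatorname{avg}\zeta_jA .$$
For each $i$, whatever the unit vector $w_C$ is,
$$\Big|\sum_jP_{ij}\zeta_jA\Big|\le\Big\|\sum_jP_{ij}\zeta_j(x_i-x_j)\Big\|+2\Big|\sum_jP_{ij}\zeta_j\Big| .$$
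Computing second moments shows that the right side has expectation at most $4(\sum_jP_{ij}^2)^{1/2}$. Using (5), the Cauchy–Schwarz inequality and (6), we obtain
$$2(\gamma-\gamma_*)\le\frac4M\sum_{i\in I}\Big(\sum_jP_{ij}^2\Big)^{1/2}\le\frac{16}{pM}\Big(|I|\sum_{i,j}K_{ij}^2\Big)^{1/2}\le\frac{32\sqrt{c_2}}{p^{3/2}\,s}.$$
This is the required bound. ∎

## 4 Shattering up to the critical margin

We now show that both parts of Theorem 1 are sharp. Normals will encode the words of a code, and points will encode the restrictions of words to certain sets of coordinates.

**Definition 2.** Let $s\ge3$, $0<\rho<1$ and $0\le\tau<1$. An *$(s,\rho,\tau)$-system* consists of a finite set $U$, subsets $U_1,\dots,U_s$ of size $\rho|U|$, and an additive group $G$ of functions from $U$ to a finite abelian group. The subgroups $V_j=\{g\in G:g|_{U_j}=0\}$ must satisfy two conditions:

1. They have a common size $\Delta\ge2^s$, and $V_j\cap V_k=\{0\}$ for $j\ne k$.
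2. Every $g\in G\setminus V_j$ vanishes at no more than $\tau|U_j|$ points of $U_j$.

**Lemma 3.** *Given an $(s,\rho,\tau)$-system, for every $t\ge5|G|$ we have*
$$D(t;\sqrt\rho,\tau\sqrt\rho)\ge st/1000 .$$
*The shattered points can be taken to be unit vectors.*

**Proof.** Form a hypergraph whose vertices are the pairs $(j,g+V_j)$. Each $g\in G$ defines the edge $\{(j,g+V_j):j\in[s]\}$. There are $s|G|/\Delta$ vertices, and each lies in $\Delta$ edges. By condition 1, two edges share at most one vertex.

Take orthonormal vectors $e_{u,z}$, indexed by arguments $u$ and values $z$, and define the unit vectors
$$w_g=|U|^{-1/2}\sum_{u\in U}e_{u,g(u)},\qquad x_{j,g+V_j}=|U_j|^{-1/2}\sum_{u\in U_j}e_{u,g(u)} .$$
The inner product $\langle w_{g'},x_{j,g+V_j}\rangle$ is $\sqrt\rho$ times the fraction of $U_j$ on which $g-g'$ vanishes. It equals $\sqrt\rho$ if the edge contains the vertex, and it is at most $\tau\sqrt\rho$ otherwise.

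These properties persist if we place $\lfloor t\Delta/(5|G|)\rfloor$ disjoint copies of the hypergraph in orthogonal subspaces. The total number $n$ of vertices then satisfies
$$st/10\le n\le st/5,\qquad n\ge s|G|\ge s\Delta^2>100 .$$
It remains to show that the unions of at most $t$ edges shatter some set of at least $n/100$ vertices.

Choose a uniformly random set $R$ of vertices. Mark each edge contained in $R$ independently with probability $2^{s-1}/\Delta$, and let $W$ be the union of the marked edges. The $\Delta$ edges through a vertex are otherwise disjoint. Given that this vertex lies in $R$, they are therefore marked independently, each with probability $1/\Delta$. Hence
$$\mathbb E|W|\ge(1-e^{-1})n/2>0.31n .$$
Since $|W|\le n$, it follows that $\Pr(|W|\ge n/8)>0.2$.

The expected number of marked edges is $n/(2s)\le t/10$. Thus, with probability at least $0.1$, the set $R$ contains a union of at most $t$ edges that has at least $n/8$ vertices. Any fixed such union lies in $R$ with probability at most $2^{-n/8}$. So there are at least $2^{n/8}/10$ distinct unions.

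If these unions shattered no set of more than $n/100$ vertices, the Sauer–Shelah lemma would bound their number by $(100e)^{n/100}<2^{0.081n}$. For $n>100$, this is less than $2^{n/8}/10$. ∎

**Lemma 4.** *The following systems exist.*

*(a) For every positive multiple $s$ of $3$, an $\big(s,\frac13,\frac{s/3-1}{s-1}\big)$-system with $|G|=2^{s^2}$.*

*(b) For $s=(3^\nu-1)/2$ and $\nu\ge2$, an $(s,\frac13,\frac13)$-system with $|G|=3^{\nu s}$.*

*(c) For a fixed prime $q$ and fixed $0<\eta<1/q$, a sequence of $(s,1-\frac1q,1-\frac1q+\eta)$-systems with $\log|G|=O(s)$, in which $s$ tends to infinity and consecutive values of $s$ have bounded ratios.*

**Proof.** (a) Let $U$ consist of the subsets $A\subseteq[s]$ of size $2s/3$, and let $U_j=\{A\in U:j\notin A\}$. Take $G=(\mathbb Z/2^s\mathbb Z)^s$. We view $g\in G$ as a function on $U$, where $g(A)$ is obtained by replacing the coordinates of $g$ outside $A$ by zeros. Then $V_j$ consists of the vectors supported on $\{j\}$.

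If $g_i\ne0$ for some $i\ne j$, then $g(A)=0$ requires $i\notin A$. This holds for a fraction $(s/3-1)/(s-1)$ of $U_j$.

(b) Let $U=\mathbb F_3^\nu$, let the $U_j$ be its linear hyperplanes, and let $G$ consist of all linear maps $U\to\mathbb F_3^s$. Then $|V_j|=3^s$. Two distinct hyperplanes span $U$, which gives condition 1. A nonzero linear map on $U_j$ vanishes on at most a third of $U_j$, which gives condition 2.

(c) Let $Q=q^{2\nu+1}$, where $\nu$ is large and, in particular, $q^{-\nu}\le\eta/2$. Put
$$a=Q/q+q^\nu,\qquad k=\lfloor\eta Q/2\rfloor,\qquad s=\lfloor k\log_2Q\rfloor .$$
Then $k\le a$, $s\le Q^2$, and $q^{\nu+1}+k\le\eta Q$.

We first need many polynomials of degree at most $a$ that map $\mathbb F_Q$ into $\mathbb F_q$. We use reduced trace polynomials, of a kind also used in [6]. For $y,z\in\mathbb F_Q$, let
$$T_{y,z}(u)=\sum_{i=0}^{2\nu}\Big(y^{q^i}u^{q^i}+z^{q^i}u^{q^i+q^{i'}}\Big),\qquad i'=(i+\nu)\bmod(2\nu+1).$$
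On $\mathbb F_Q$, this is the trace of $yu+zu^{1+q^\nu}$, so its values lie in $\mathbb F_q$. Its degree is at most $q^{2\nu}+q^\nu=a$, because $|i-i'|\ge\nu$. The coefficients of $u$ and $u^{1+q^\nu}$ are $y$ and $z$, so these $Q^2$ polynomials are distinct. Choose $s$ of them, $T_1,\dots,T_s$, and set
$$U=\mathbb F_Q\times\mathbb F_q,\qquad U_j=\{(u,v)\in U:v\ne T_j(u)\}.$$
The set $U_j$ is the disjoint union of the $q-1$ curves $v=T_j(u)+c$, where $c\in\mathbb F_q\setminus\{0\}$. Its density is $1-1/q$.

Give $u$ weight $1$ and $v$ weight $a$. Let $G$ be the space of polynomials in $\mathbb F_Q[u,v]$ of weighted degree less than $(q-1)a+k$. Their degree in $v$ is less than $q$. Their degree in $u$ is less than $(q-1)a+k<Q$. They are therefore distinct as functions on $U$, and $|G|\le Q^{qQ}$.

Fix $j$ and a nonzero $g\in G$. Let $Z$ be the set of $c\in\mathbb F_q\setminus\{0\}$ for which $g(u,T_j(u)+c)$ is the zero polynomial, and put $\ell=q-1-|Z|$. The factor theorem over the domain $\mathbb F_Q[u]$ gives
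$$g=h\prod_{c\in Z}(v-T_j(u)-c).$$
Each factor in the product has weighted degree $a$, so $h$ has weighted degree less than $\ell a+k$.

On each of the other $\ell$ curves, the product is a nonzero constant. There $g$ restricts to a nonzero polynomial in $u$ of degree less than $\ell a+k$. If $\ell\ge1$, the number of points of $U_j$ at which $g\ne0$ is therefore at least
$$\ell(Q-\ell a-k)=\frac{\ell(q-\ell)}qQ-\ell(\ell q^\nu+k)\ge(q-1)Q\Big(\frac1q-\eta\Big)>0 .$$
Since $|U_j|=(q-1)Q$, this proves condition 2. It also shows that
$$V_j=\Big\{h(u)\prod_{c\ne0}(v-T_j(u)-c):\ \deg h<k\Big\}.$$
Thus $|V_j|=Q^k\ge2^s$.

For a nonzero element of $V_j$, the sum of its roots in $v$ is $-T_j+\sum_{c\ne0}c$. This sum determines $T_j$, so distinct subgroups $V_j$ meet only in $0$. This proves condition 1.

Finally, $\log|G|\le qQ\log Q=O(s)$, and increasing $\nu$ by one multiplies $s$ by a bounded factor. ∎

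**Theorem 2.**

*(a) For fixed $-1<\beta<\alpha<1$ with $\beta>\phi(\alpha)$, we have $D(t;\alpha,\beta)=\Theta(t\log t)$. The lower bound is attained by unit vectors.*

*(b) For fixed $\gamma<\gamma_*$, we have $D(t,\gamma)=\Theta(t\log t)$.*

*(c) $D(t,\gamma_*)=\Omega(t\log t/\log\log t)$.*

*(d) There is an absolute constant $c'>0$ such that $D(t,\gamma)\ge c't/(\gamma-\gamma_*)$ whenever $\gamma_*<\gamma\le1/2$ and $\log_2t\ge(\gamma-\gamma_*)^{-2}$.*

**Proof.** The upper bounds in (a) and (b) follow from (1).

(a) For every integer $m\ge1$, an $(s,\rho,\tau)$-system gives an $(s,\rho^m,\tau^m)$-system with a group of the same size. To obtain it, replace $U$ by $U^m$, each $U_j$ by $U_j^m$, and each $g$ by the function $(u_1,\dots,u_m)\mapsto(g(u_1),\dots,g(u_m))$.

First suppose that $\alpha\ge1/2$, so that $\alpha<\beta^{1/3}<1$. For a sufficiently large prime $q$, there is an $m\ge1$ such that
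$$\alpha_0=(1-1/q)^{m/2}\in[\alpha,\beta^{1/3}).$$
Since $\alpha_0(1-1/q)^m=\alpha_0^3<\beta$, we can choose $0<\eta<1/q$ with
$$\beta_0=\alpha_0(1-1/q+\eta)^m\le\beta .$$
For every large $t$, Lemma 4(c) provides a system with $5|G|\le t$ and $s=\Omega(\log t)$. Applying Lemma 3 to its $m$th power gives
$$D(t;\alpha,\beta)\ge D(t;\alpha_0,\beta_0)=\Omega(t\log t).$$

Now suppose that $\alpha<1/2$, and put $\kappa=2(\alpha+1)/3\in(0,1)$. The maps
$$x\mapsto(\sqrt\kappa\,x,\sqrt{1-\kappa}),\qquad w\mapsto(\sqrt\kappa\,w,-\sqrt{1-\kappa})$$
preserve unit vectors and replace an inner product $z$ by $\kappa z-(1-\kappa)$. This increasing function sends $1/2$ to $\alpha$ and $1/8$ to $\phi(\alpha)$. It therefore sends some $\beta'\in(1/8,1/2)$ to $\beta$. Hence $D(t;\alpha,\beta)\ge D(t;1/2,\beta')$, and the first case applies.

(b) Apply (a) with $\alpha=1/\sqrt3$ and $\beta=\alpha-2\gamma>\alpha^3$.

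(c) The systems of Lemma 4(b) have $\sqrt\rho\,(1-\tau)=2\gamma_*$. The largest of them with $5|G|\le t$ has $s=\Omega(\log t/\log\log t)$. Apply Lemma 3.

(d) If $\gamma_*/(\gamma-\gamma_*)<3$, use $D(t,\gamma)\ge t$. Otherwise, let $s$ be the largest multiple of $3$ not exceeding $\gamma_*/(\gamma-\gamma_*)$. The system of Lemma 4(a) has
$$\sqrt\rho\,(1-\tau)=2\gamma_*\,\frac s{s-1}\ge2\gamma .$$
Moreover, $t\ge2^{27s^2}\ge5|G|$. Lemma 3 gives $D(t,\gamma)\ge st/1000$. ∎

## 5 PAC learning on the two sides of the threshold

Substituting Theorems 1 and 2 into (2) gives the sample complexity.

**Corollary 1.** *Let $t\ge2$, $\varepsilon\le1/8$ and $\delta\le1/100$. The optimal number of examples for learning $t$-polyhedra with margin $\gamma$ in $\mathcal H$ is as follows.*

- *For fixed $\gamma<\gamma_*$, it is $\Theta\big(\varepsilon^{-1}(t\log t+\log\delta^{-1})\big)$.*
- *For $\gamma_*<\gamma\le1/2$, it is $O\big(\varepsilon^{-1}(t/(\gamma-\gamma_*)+\log\delta^{-1})\big)$. This bound is tight up to an absolute constant when $\log_2t\ge(\gamma-\gamma_*)^{-2}$.*

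The lower bounds use finite sets. They therefore hold in the kernel framework of [7], already for the linear kernel in sufficiently high dimension.

The results for prescribed offsets settle two further cases. The second concerns coverings by balls, which is how polyhedra arise in the universality argument of [7].

**Corollary 2.**

*(a) For fixed $\gamma<1$, the largest set $\gamma$-shattered by polyhedral cones with $t$ halfspaces through the origin has size $\Theta(t\log t)$ if $\gamma<1/7$, and $O(t)$ if $\gamma>1/7$.*

*(b) Fix $L>1$. Call a labeling of a subset of $\mathcal H$, not necessarily in the unit ball, admissible if there are at most $t$ centers such that each negative is within distance $1$ of some center and each positive is at distance at least $L$ from all centers. The largest set all of whose labelings are admissible has size $\Theta(t\log t)$ if $L<\sqrt3$, and $\Theta(t)$ if $L>\sqrt3$.*

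**Proof.** (a) Here $\alpha=\gamma$ and $\beta=-\gamma$. The increasing function $\phi(\gamma)+\gamma$ vanishes at $\gamma=1/7$. Apply Theorems 1(a) and 2(a).

(b) Apply the feature map of the Gaussian kernel $2^{-\|x-x'\|^2}$ to the points and the centers. The images are unit vectors, so the size in question is at most $D(t;1/2,2^{-L^2})$. This is $O(t\log t)$ by (1). If $L^2>3$, it is $O(t)$ by Theorem 1(a). A set of $t$ mutually distant points gives the linear lower bound.

If $L^2<3$, choose $\alpha\in(1/2,1)$ so close to $1$ that $1-\alpha^3>L^2(1-\alpha)$. Then $\beta=1-L^2(1-\alpha)$ lies in $(\alpha^3,\alpha)$. Take the points from Theorem 2(a), and use the normals as centers. For unit vectors, $\|x-w\|^2=2-2\langle w,x\rangle$. Rescaling by $(2-2\alpha)^{-1/2}$ therefore makes every labeling admissible. ∎

## 6 Summary

At fixed accuracy and confidence, polyhedra in a Hilbert space can be learned from a bounded number of examples per halfspace exactly when their margin exceeds $1/(3\sqrt3)$. As the margin decreases to this value, that number grows like the reciprocal of the distance to it. Below this value, the full factor $\log t$ is necessary.

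Two questions remain open. At $\gamma=\gamma_*$ itself, our bounds differ by a factor of $\log\log t$. Also, the learner behind Corollary 1 is improper and comes with no efficiency guarantee. We do not know whether $O(t)$ examples suffice at every $\gamma>\gamma_*$ for a learner that must return a $t$-polyhedron.
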